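# Convexity of Orthogonal Transfer via Gram Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the regularizer of orthogonal transfer, a weighted sum of the absolute inner products among $m$ vectors in $\mathbb R^n$. Zhou, Xiao and Wu proved that it is convex when the weights are nonnegative and their comparison matrix is positive semidefinite, and that the converse holds for $n\ge m-1$. We give a short, self-contained proof of the whole theorem. Sufficiency follows from one bilinear identity. For necessity, we shift the comparison matrix by its smallest eigenvalue, factor it as a Gram matrix, and test convexity at the resulting vectors. The proof needs no M-matrix theory, no maximum over sign patterns, and no separately constructed example.

## 1. Introduction

Hierarchical classifiers often need different features at different levels of a category tree. Orthogonal transfer (Zhou et al., 2011a) promotes this by penalizing $|\mathbf w_i^T\mathbf w_j|$, where $\mathbf w_i$ and $\mathbf w_j$ are the weight vectors of a node and one of its ancestors. These penalties are not convex, so a basic question is when the squared norms added to them make the total convex.

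Zhou et al. answered this question in terms of the comparison matrix of the weights. Their proof, given in a technical report (Zhou et al., 2011b), draws on the theory of M-matrices. Vervier et al. (2014) studied the penalty further. Jalali et al. (2017) placed it in the class of variational Gram functions, and obtained a second proof from a general convexity criterion for that class. Theirs is the simplest earlier proof that we know.

In this paper, we give a simpler one. The main observation is that the comparison matrix supplies its own test point. Subtracting its smallest eigenvalue from the diagonal makes it positive semidefinite and singular, hence the Gram matrix of $m$ vectors in dimension $m-1$. The shift leaves the off-diagonal entries unchanged, so two of these vectors have a negative inner product exactly when the regularizer penalizes the pair. Near this point, the regularizer is just the quadratic form of the comparison matrix.

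## 2. Problem Setting

Let $m,n\ge1$, and let $\mathbf K$ be a real symmetric $m\times m$ matrix with entries of any sign. For $\mathbf w=(\mathbf w_1,\ldots,\mathbf w_m)$ with blocks $\mathbf w_i\in\mathbb R^n$, let

$$\Omega(\mathbf w)=\frac12\sum_{i,j=1}^m K_{ij}\,|\mathbf w_i^T\mathbf w_j|.$$

The *comparison matrix* $\overline{\mathbf K}$ has entries $\overline K_{ii}=|K_{ii}|$ and $\overline K_{ij}=-|K_{ij}|$ for $i\ne j$. We write $\lambda$ for its smallest eigenvalue, and fix a unit vector $\mathbf e\in\mathbb R^n$.

We use one textbook fact about matrices: a positive semidefinite $m\times m$ matrix of rank at most $n$ equals $\mathbf W^T\mathbf W$ for some $\mathbf W\in\mathbb R^{n\times m}$.

## 3. The Orthogonal Transfer Regularizer

In this section, we first prove the theorem and then read two refinements off its proof.

### 3.1. Convexity

**Theorem 1** (Zhou et al., 2011a). *If $\mathbf K$ has nonnegative entries and $\overline{\mathbf K}$ is positive semidefinite, then $\Omega$ is convex. Conversely, if $\Omega$ is convex and $n\ge m-1$, then $\mathbf K$ has nonnegative entries and $\overline{\mathbf K}$ is positive semidefinite.*

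*Proof.* **Sufficiency.** Let $\mathbf w=\alpha\mathbf u+\beta\mathbf v$, where $\alpha,\beta\ge0$ and $\alpha+\beta=1$, and let $\mathbf d=\mathbf u-\mathbf v$. By bilinearity,

$$\mathbf w_i^T\mathbf w_j=\alpha\,\mathbf u_i^T\mathbf u_j+\beta\,\mathbf v_i^T\mathbf v_j-\alpha\beta\,\mathbf d_i^T\mathbf d_j .$$

For $i=j$, keep this identity. For $i\ne j$, use its consequence

$$|\mathbf w_i^T\mathbf w_j|\le\alpha|\mathbf u_i^T\mathbf u_j|+\beta|\mathbf v_i^T\mathbf v_j|+\alpha\beta\|\mathbf d_i\|\|\mathbf d_j\| .$$

Multiplying by $K_{ij}/2\ge0$ and summing gives

$$\Omega(\mathbf w)\le\alpha\Omega(\mathbf u)+\beta\Omega(\mathbf v)-\frac{\alpha\beta}{2}\sum_{i,j}\overline K_{ij}\|\mathbf d_i\|\|\mathbf d_j\|. \tag{1}$$

The last sum is nonnegative, so $\Omega$ is convex.

**Necessity of nonnegativity.** Since $\Omega$ is convex and even in each block, replacing a block by zero cannot increase it. Doing this when the only nonzero block is $\mathbf w_i=\mathbf e$ gives $K_{ii}\ge0$. Doing it to block $i$ when the only nonzero blocks are $\mathbf w_i=t\mathbf e$ and $\mathbf w_j=\mathbf e$ gives $K_{ij}t+\frac12K_{ii}t^2\ge0$ for all $t>0$. Hence $K_{ij}\ge0$.

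**Necessity of semidefiniteness.** The matrix $\overline{\mathbf K}-\lambda\mathbf I$ is positive semidefinite of rank at most $m-1\le n$, so it equals $\mathbf W^T\mathbf W$ with $\mathbf W\in\mathbb R^{n\times m}$. The columns $\mathbf w_i$ of $\mathbf W$ satisfy $\mathbf w_i^T\mathbf w_j=-K_{ij}$ for $i\ne j$. Thus, for all $\mathbf v$ near $\mathbf w$, each pair $i\ne j$ has either $K_{ij}=0$ or $\mathbf v_i^T\mathbf v_j<0$, and so

$$\Omega(\mathbf v)=\frac12\sum_{i,j}\overline K_{ij}\,\mathbf v_i^T\mathbf v_j. \tag{2}$$

Given $\mathbf x\in\mathbb R^m$, put $\mathbf v_i=\mathbf w_i+tx_i\mathbf e$. For small $|t|$, (2) is a convex quadratic in $t$ whose $t^2$ coefficient is $\frac12\mathbf x^T\overline{\mathbf K}\mathbf x$. Hence $\mathbf x^T\overline{\mathbf K}\mathbf x\ge0$. ∎

As an illustration, let $m=2$, $n=1$, $K_{11}=K_{22}=1$ and $K_{12}=k>0$. Then $\lambda=1-k$, and the factorization gives $\mathbf w=(\sqrt k,-\sqrt k)$. For $t^2\le k$,

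$$\Omega(\sqrt k+t,\,-\sqrt k+t)=k+k^2+(1-k)t^2,$$

which exhibits the failure of convexity for every $k>1$.

### 3.2. Strong Convexity

Recall that $\Omega$ is *strongly convex with parameter* $\sigma>0$ if

$$\alpha\Omega(\mathbf u)+\beta\Omega(\mathbf v)-\Omega(\alpha\mathbf u+\beta\mathbf v)\ge\frac\sigma2\alpha\beta\|\mathbf u-\mathbf v\|^2 \tag{3}$$

for all $\mathbf u,\mathbf v,\alpha,\beta$ as above. The first assertion below is Corollary 2 of Zhou et al. (2011a).

**Corollary 2.** *Let $\mathbf K$ be nonnegative and $\lambda>0$. Then $\Omega$ is strongly convex with parameter $\lambda$. If $n\ge m-1$, no larger parameter is valid.*

*Proof.* The last sum in (1) is at least $\lambda\|\mathbf u-\mathbf v\|^2$, which proves the first assertion. For the second, take $\mathbf w$ as in (2), and let $\mathbf x$ be a unit eigenvector of $\overline{\mathbf K}$ for $\lambda$. Put $\alpha=\beta=\frac12$, $\mathbf u_i=\mathbf w_i+tx_i\mathbf e$ and $\mathbf v_i=\mathbf w_i-tx_i\mathbf e$, with $t>0$ small. By (2), inequality (3) reads $\lambda t^2/2\ge\sigma t^2/2$. ∎

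### 3.3. Category Trees

In hierarchical classification, the indices $1,\ldots,m$ are the non-root nodes of a tree. For $i\neq j$, the weight $K_{ij}$ vanishes unless one node is an ancestor of the other. The dimension needed for the converse is then governed by the height of the tree.

**Corollary 3.** *For such weights on a tree of height $h$, Theorem 1 and Corollary 2 hold with $n\ge h-1$ in place of $n\ge m-1$.*

*Proof.* The bound on $n$ was used only to find a point near which (2) holds. The $h\times h$ matrix $h\mathbf I-\mathbf 1\mathbf 1^T$ is positive semidefinite of rank $h-1$, so it is the Gram matrix of some $\mathbf z_1,\ldots,\mathbf z_h\in\mathbb R^n$. Set $\mathbf w_i=\mathbf z_\ell$ for each node $i$ at depth $\ell$. Distinct nodes with $K_{ij}\ne0$ have different depths, so $\mathbf w_i^T\mathbf w_j=-1$. Hence, for nonnegative $\mathbf K$, (2) holds near $\mathbf w$. ∎

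## 4. Related Work

We now set out the earlier arguments, to show which steps have been removed and which ideas are inherited.

- **M-matrices.** The original proof (Zhou et al., 2011b) uses results on M-matrices, and its Appendix A.2 gives an example of $m$ vectors with pairwise negative inner products. We did not have access to the appendices, and this description follows Jalali et al. (2017). Estimate (1) is the natural direct route to sufficiency. We expect the report to argue similarly for that half, and claim no priority for it.

- **Variational Gram functions.** Jalali et al. (2017, §3.1) assume that $\mathbf K$ is nonnegative and proceed in five steps:

  1. Write $2\Omega$ as the maximum of $\operatorname{tr}(\mathbf W\mathbf M\mathbf W^T)$ over a box of matrices $\mathbf M$.
  2. Pass to a smallest set of vertices that gives the same maximum, and show that each of its members is somewhere the unique maximizer in that set.
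  3. Use the Hessians at those points to show that convexity is equivalent to positive semidefiniteness of every member.
  4. Bound the smallest eigenvalue of every member below by $\lambda$.
  5. Import the example of Zhou et al. to show that $\overline{\mathbf K}$ is a member when $n\ge m-1$.

  From step 3 we keep the idea of testing convexity where $\Omega$ is locally quadratic. The family of matrices in steps 1 and 2 is never introduced, and the scalar estimate behind (1) does the work of step 4. Step 5 is replaced by factoring $\overline{\mathbf K}-\lambda\mathbf I$, which gives the required signs and the threshold $m-1$ together. Their proof is already short, and a regular simplex would serve in step 5, so the saving lies mainly in the objects and intermediate statements that are no longer needed. Our proof also covers the necessity of nonnegative weights, which their formulation takes as a hypothesis.

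- **Eigenvalue shifts.** Turning a symmetric matrix into a singular Gram matrix by subtracting its smallest eigenvalue is a classical device, used for equiangular lines by van Lint & Seidel (1966). We know of no earlier application of it to this theorem.

## 5. Conclusions

We proved the convexity criterion for orthogonal transfer in full from a bilinear identity, a symmetry and a Gram factorization. In this proof, the threshold $m-1$ appears as the largest possible rank of a singular $m\times m$ matrix. The same argument shows that the known strong convexity parameter is exact for $n\ge m-1$, and it lowers the threshold to $h-1$ on a category tree of height $h$.
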